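\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hex}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\mean}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{Hexagonal extremals and sharp exponential estimates for two-dimensional
elliptic equations with separated Dirac sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp exponential estimates for separated Dirac sources}
\institute{}
\maketitle

\begin{abstract}
We study the equation $-\Delta y+e^y-1=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}$,
the state equation of a sparse optimal control problem, in a bounded Lipschitz
domain of the plane. The balls of a given radius around the sources are assumed
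to be disjoint and to lie in the domain. We prove that the hexagonal lattice is
the extremal arrangement, for all masses up to and including the critical value
$4\pi$. Once the potential of $f_0^+$ is subtracted, the distribution function of
the state is dominated by that of the periodic lattice state, both near each
source and per unit area of a slightly enlarged domain. The constants are best
possible. If the masses are at most $b$ and $(1+\tau)b<4\pi$, the integral of
$e^{(1+\tau)y}$ grows at most linearly in $k$, and we determine the best constant
within a factor $1.1$. For Poisson's equation with at most $k$ separated positive
sources, $k\geq2$, we find the optimal inequality of Brezis--Merle type up to an
absolute factor. The proofs rest on a folding map that turns periodic solutions
into supersolutions for an arbitrary separated configuration.
\keywords{Exponential nonlinearity \and Dirac measure \and Brezis--Merle
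inequality \and Hexagonal lattice \and Optimal control}
\end{abstract}

\section{Introduction}
\label{sec:intro}

In two dimensions, the potential of a point mass is logarithmic, and the size of
the mass decides whether its exponential is integrable. This fact underlies the
inequality of Brezis and Merle \cite[Thm.~1]{BM}. It also underlies the theorem of
V\'azquez \cite{Vazquez} that equations with exponential absorption admit point
sources of mass at most $4\pi$; see also \cite{BMP}.

Point sources model actuators in optimal control. Semilinear problems with measure
controls and nonlinearities of polynomial growth were analyzed by Casas and
Kunisch \cite{CK}, and problems with finitely many Dirac measures by Ot\'arola
\cite{Otarola}. In \cite{Nhu}, Nhu treated the nonlinearity $e^y-1$. The analysis
there starts from an extension of the Brezis--Merle inequality to $k$ sources, in
which the largest mass takes the place of the total mass. Suppose that the balls
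of radius $r_0$ around the sources are disjoint and lie in a domain $\Omega$ of
diameter $2R$. If $y$ is the Green potential of positive masses $\omega_i$, then
\cite[Prop.~3.1]{Nhu} implies, for $0<\alpha<4\pi$,
\begin{equation}
\label{eq:known}
\int_\Omega\exp\Big[\frac{(4\pi-\alpha)y}{\bm\omega_{\max}}\Big]dx
\leq\frac{4\pi^2R^2}{\alpha}\Big(\frac{4R^2}{r_0^2}\Big)^{sm},
\end{equation}
where
\begin{equation}
\label{eq:sm}
s:=1-\frac{\alpha}{4\pi}\quad\text{and}\quad
m:=\sum_{i=1}^k\frac{\omega_i}{\bm\omega_{\max}} .
\end{equation}
For the semilinear equation, this leads to a bound on the $L^{1+\tau}$-norm of the
exponential of the state that contains the factor $(2R/r_0)^{2k}$
\cite[Lem.~4.2]{Nhu}. Nhu, Son, Sang, and Duy \cite[Props.~3.1 and~3.2]{NSSD}
recently extended both estimates to countably many sources with individual radii.
When the radii are equal, their linear estimate is again \eqref{eq:known}.

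The purpose of this paper is to determine how far these estimates can be improved
for sources with a common radius $r_0$. In both cases the answer is given by the
densest packing of discs.

For the semilinear equation we obtain exact constants (Theorem~\ref{thm:main}).
Take $f_0=0$ and masses at most $b\leq4\pi$, and let the sources have distance at
least $2r_0/\sqrt3$ from the boundary. Then no nonnegative increasing function of
the state has a larger mean than it has for the periodic state with mass $b$ at
each point of the hexagonal lattice. Large pieces of the lattice approach
equality. This gives a lower bound for the optimal value of the control problem of
\cite{Nhu} with a positive target, uniformly in the number and position of the
actuators (Corollary~\ref{cor:control}). It also shows that, for fixed $b$ and
$\tau$ with $(1+\tau)b<4\pi$ and for $r_0\leq1$, the factor $(2R/r_0)^{2k}$ can be
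replaced by a multiple of $(|\Omega|+kr_0^{-2\tau})^{1/(1+\tau)}$. We determine the
best coefficient of $k$ within ten percent (Theorem~\ref{thm:Lp}). For Poisson's
equation with $m\leq|\Omega|/(2\sqrt3r_0^2)$ and $sm\geq3/2$, the right-hand side
of \eqref{eq:known} can be replaced by
\[
\frac{Cr_0^2}{s\alpha}\Big(\frac{e\,|\Omega|}{2\sqrt3\,m\,r_0^2}\Big)^{sm},
\]
so the base drops by a factor of more than $1.6\,m$. Theorem~\ref{thm:Poisson}
covers all values of the parameters and shows that, for $k\geq2$, only the absolute
constant can be improved further.

Our method is related to the transplantation of model metrics introduced by
Ahlfors \cite{Ahlfors}. Local estimates of Ahlfors type already indicate that
absorption prevents exponential growth in $k$, but they ignore the arrangement of
the neighboring sources. Sharp lower bounds for hyperbolic metrics, with equally
spaced punctures on lines or on a circle as extremals, were proved in
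\cite{BEFS,BS}. We need upper bounds, with the sources free to move in the plane.
The extremal properties of the hexagonal lattice studied in \cite{BFS,FP} concern
sums of radial kernels at prescribed density, whereas the semilinear state is not
such a sum. We use the partition of the plane from a classical proof of Thue's
packing theorem \cite{FT,Hales} and copy the periodic solution onto each piece. The
main observation is that every kink so created has the sign of a supersolution.

Section~\ref{sec:setting} contains the setting and the statements. The folding map
is constructed in Section~\ref{sec:aux} and applied to the state equation in
Section~\ref{sec:state}. Section~\ref{sec:proofs} completes the proofs. Two facts
on the periodic Green function are proved in the appendix.

\paragraph*{Notation.}
We identify $\R^2$ with the complex plane and write $x=(\xi_1,\xi_2)$ and
$x^\perp=(-\xi_2,\xi_1)$. The open ball with center $x$ and radius $r$ is $B(x,r)$.
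The area of a set $E$ is $|E|$, and $\mean{w}{E}$ is the mean of $w$ over $E$, taken
with respect to arc length if $E$ is a circle. We put $t^+=\max\{t,0\}$ and
$\bm\eta_{\max}=\max_i\eta_i$ for $\bm\eta\in\R^k$. The outer unit normal is
$\mathbf n$. Differential inequalities are meant in the sense of distributions.

\section{Problem setting and main results}
\label{sec:setting}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain with boundary
$\Gamma$, and $f_0\in L^p(\Omega)$ for some $p>1$. The set
$X=\{x_1,\ldots,x_k\}$ and the radius $r_0>0$ satisfy the hypothesis of
\cite[Prop.~3.1]{Nhu}:
\begin{enumerate}[label=(A),leftmargin=1cm]
\item the balls $B(x_i,r_0)$, $1\leq i\leq k$, are pairwise disjoint and contained
in $\Omega$.
\end{enumerate}
The state equation
\begin{equation}
\label{eq:state}
-\Delta y+(e^y-1)=f_0+\sum_{i=1}^k\eta_i\delta_{x_i}\ \text{ in }\Omega,
\qquad y=0\ \text{ on }\Gamma
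\end{equation}
has a solution $y\in\bigcap_{q<2}W^{1,q}_0(\Omega)$ with $e^y\in L^1(\Omega)$
exactly when $\bm\eta_{\max}\leq4\pi$. The solution is unique
\cite{Vazquez}, \cite[Prop.~2.1]{Nhu}, and we denote it by $S(\bm\eta)$. Let
$z_0\in H^1_0(\Omega)$ solve $-\Delta z_0=f_0^+$. Then
$0\leq z_0\leq C\|f_0\|_{L^p(\Omega)}$, and $z_0=0$ if $f_0\leq0$.

Let $\Lambda:=2r_0(\Z+e^{\ii\pi/3}\Z)$, and let $\Hex$ be the closed Voronoi cell
of the origin. It is a regular hexagon with area and circumradius
\[
A:=2\sqrt3\,r_0^2\quad\text{and}\quad r_1:=2r_0/\sqrt3 .
\]
For $0<b\leq4\pi$, the \emph{lattice state} $h_b$ is the $\Lambda$-periodic
solution of
\begin{equation}
\label{eq:lattice}
-\Delta h+(e^h-1)=b\sum_{\lambda\in\Lambda}\delta_\lambda\quad\text{in }\R^2;
\end{equation}
see Lemma~\ref{lem:lattice}. We set
\[
\Omega':=\Omega\cup\bigcup_{i=1}^kB(x_i,r_1).
\]
Thus $\Omega'=\Omega$ if $\dist(X,\Gamma)\geq r_1$, and (A) always gives
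$|\Omega'|\leq\frac43|\Omega|$.

The extremal examples are the \emph{lattice patches}: for integers $n>r_1$, take
\begin{equation}
\label{eq:patch}
\Omega_n:=B(0,n),\qquad X_n:=\Lambda\cap B(0,n-r_1),\qquad f_0=0 .
\end{equation}
Let $y_n$ be the corresponding state with all masses equal to $b$. These data
satisfy (A) and $\Omega_n'=\Omega_n$. Moreover, $k_nA/|\Omega_n|\to1$, where
$k_n:=\#X_n$.

\begin{theorem}
\label{thm:main}
Assume {\rm(A)}, $0<b\leq4\pi$, and $\bm\eta_{\max}\leq b$. Let
$\Phi:\R\to[0,\infty)$ be nondecreasing and left-continuous. Then
\begin{equation}
\label{eq:global}
\int_\Omega\Phi(S(\bm\eta)-z_0)\,dx\leq|\Omega'|\,\mean{\Phi(h_b)}{\Hex}
\end{equation}
and, for $1\leq j\leq k$,
\begin{equation}
\label{eq:local}
\int_{B(x_j,r_0)}\Phi(S(\bm\eta)-z_0)\,dx\leq\int_{B(0,r_0)}\Phi(h_b)\,dx .
\end{equation}
Both bounds are best possible for every $b$, $r_0$, and $\Phi$: as $n\to\infty$,
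\begin{equation}
\label{eq:sharp}
\mean{\Phi(y_n)}{\Omega_n}\to\mean{\Phi(h_b)}{\Hex},\qquad
\int_{B(0,r_0)}\Phi(y_n)\,dx\to\int_{B(0,r_0)}\Phi(h_b)\,dx .
\end{equation}
\end{theorem}

The integrals are allowed to be infinite. Taking for $\Phi$ the indicator of
$(t,\infty)$ compares the distribution functions. The theorem includes the critical
mass, at which $e^{S(\bm\eta)}$ lies in no space $L^{1+\tau}(\Omega)$ with $\tau>0$
\cite[Prop.~4.1]{Nhu}. It therefore applies to all feasible points of the problem
considered in \cite{Nhu},
\begin{equation}
\label{eq:P}
\tag{P}
\min_{\bm\eta_{\max}\leq4\pi}\ \frac12\|S(\bm\eta)-y_d\|^2_{L^2(\Omega)}
+\kappa\sum_{i=1}^k|\eta_i|,
\end{equation}
where $\kappa>0$ and $y_d\in L^2(\Omega)$.

\begin{corollary}
\label{cor:control}
Let $L>0$ and $j(L):=\frac12\mean{[(L-h_{4\pi})^+]^2}{\Hex}$. If {\rm(A)} holds,
$\dist(X,\Gamma)\geq r_1$, $f_0\leq0$, and $y_d\geq L$, then
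\[
\min\eqref{eq:P}\geq j(L)\,|\Omega| .
\]
For the data \eqref{eq:patch} and $y_d=L$,
\[
\limsup_{n\to\infty}\frac{\min\eqref{eq:P}}{|\Omega_n|}
\leq j(L)+\frac{4\pi\kappa}{A}+\frac12\Big(1+\frac{4\pi}{A}\Big)e^{-L}.
\]
\end{corollary}

The next theorem sharpens \cite[Lem.~4.2]{Nhu} in terms of the number of sources.

\begin{theorem}
\label{thm:Lp}
Let $r_0,b,\tau>0$ with $(1+\tau)b<4\pi$. Let $C_*$ be the smallest constant such
that
\[
\int_\Omega e^{(1+\tau)(S(\bm\eta)-z_0)}\,dx\leq|\Omega|+C_*k
\]
for all $k$, all $\Omega$ and $X$ satisfying {\rm(A)}, all $f_0$, and all $\bm\eta$
with $\bm\eta_{\max}\leq b$. Put $I:=\int_\Hex(e^{(1+\tau)h_b}-1)\,dx$. Then
\begin{equation}
\label{eq:Cstar}
I\leq C_*\leq\Big(\frac{27}{16}\Big)^{\frac{\tau b}{24\pi}}I<1.1\,I
\end{equation}
and
\begin{equation}
\label{eq:I}
1\leq\frac{I+A}{A\,(1+b/A)^{1+\tau}}\leq1.1\,\frac{4\pi}{4\pi-(1+\tau)b}.
\end{equation}
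In particular, for fixed $b$ and $\tau$, the constant $C_*$ is of exact order
$r_0^{-2\tau}$ as $r_0\to0$.
\end{theorem}

We finally state the sharp form of \eqref{eq:known}. For $0<s<1$ and $m>0$, put
$N:=|\Omega|/A$, $\mu:=\min\{m,N\}$, and
\begin{equation}
\label{eq:E}
\E(m):=A\Big(\frac N\mu\Big)^{s\mu}\,\frac{e^{s\mu}-1}{s}
+|\Omega|\int_{\mu/N}^1\sigma^{-s\mu}\,d\sigma .
\end{equation}
This quantity is nondecreasing in $m$; see \eqref{eq:v}. If $s\mu\geq3/2$, the last
term in \eqref{eq:E} is at most $3A(N/\mu)^{s\mu}/s$, and hence
\begin{equation}
\label{eq:E-simple}
\frac34\cdot\frac As\Big(\frac{eN}{\mu}\Big)^{s\mu}\leq\E(m)
\leq\frac32\cdot\frac As\Big(\frac{eN}{\mu}\Big)^{s\mu}.
\end{equation}

\begin{theorem}
\label{thm:Poisson}
Let $0<\alpha<4\pi$, and let $s$ and $m$ be as in \eqref{eq:sm}.
\begin{enumerate}[label=(\alph*)]
\item Assume {\rm(A)}, and let $y$ solve $-\Delta y=\sum_i\omega_i\delta_{x_i}$ in
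$\Omega$, $y=0$ on $\Gamma$, with all $\omega_i>0$. Then
\begin{equation}
\label{eq:BM}
\int_\Omega\exp\Big[\frac{(4\pi-\alpha)y}{\bm\omega_{\max}}\Big]dx
\leq\Big(\frac{27}{16}\Big)^{1/6}\frac{4\pi}{\alpha}\,\E(m)
\leq1.1\,\frac{4\pi}{\alpha}\,\E(k).
\end{equation}
\item There is an absolute constant $c_0>0$ with the following property. For every
$k\geq2$ and every disc $\Omega$ of radius at least $r_0$, there are at most $k$
sources of equal mass that satisfy {\rm(A)} and for which the integral in
\eqref{eq:BM} is at least $c_0\frac{4\pi}{\alpha}\E(k)$ for all $\alpha$.
\end{enumerate}
\end{theorem}

\section{Auxiliary results on periodic functions and the folding map}
\label{sec:aux}

Let $T$ be the closed right triangle with vertices
\[
O:=(0,0),\qquad M:=(r_0,0),\qquad V:=(r_0,r_0/\sqrt3)=r_1e^{\ii\pi/6}.
\]
A function is called \emph{invariant} if it is unchanged by every isometry that
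maps $\Lambda$ onto itself. These isometries include the reflections in the sides
of $T$. The images of $T$ tile the plane, and twelve of them tile $\Hex$. A smooth
invariant function thus has zero normal derivative on $\partial T$ and zero
gradient at $O$, $M$, and $V$.

For $P\in\R^2$, let $K_Pw:=(x-P)^\perp\cdot\nabla w$ be the counterclockwise
angular derivative about $P$. It commutes with $\Delta$. We denote by $\K$ the set
of invariant functions $w\in C^\infty(\R^2)$ such that
\begin{equation}
\label{eq:cone}
\partial_1w\leq0,\quad\partial_2w\leq0,\quad K_Ow\leq0,\quad K_Vw\leq0
\qquad\text{in }T .
\end{equation}
The set $\K$ is a convex cone that contains all constants. If $w\in\K$ and $\Phi$ is
smooth and nondecreasing, then $\Phi(w)\in\K$. For $x\in T$, both $x$ and $V-x$ have
nonnegative components. The first three inequalities in \eqref{eq:cone} therefore
give
\begin{equation}
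\label{eq:extrema}
w\geq w(V)\ \text{ in }\R^2,\qquad w\leq w(M)\ \text{ in }\Hex\setminus B(0,r_0)
\qquad\text{for }w\in\K .
\end{equation}

For $0<\epsilon<r_0$, let $\phi_\epsilon$ be a radially nonincreasing mollifier
supported in $\overline{B(0,\epsilon)}$, and put
$F_\epsilon:=\sum_{\lambda\in\Lambda}\phi_\epsilon(\cdot-\lambda)$. In $T$ we have
$\nabla F_\epsilon=-a(x)x$ with $a\geq0$. Hence $K_OF_\epsilon=0$ and
$K_VF_\epsilon=a\,r_0(\xi_2-\xi_1/\sqrt3)\leq0$ there, so that $F_\epsilon\in\K$.

The first lemma shows that $\K$ is preserved by monotone elliptic equations. Related
results on the location of minima are known for the heat kernel
\cite{Baernstein} and for hyperbolic densities \cite{BC}. The first half of the
proof follows an idea used for Neumann eigenfunctions of lip domains
\cite{AB,Rohleder}.

\begin{lemma}
\label{lem:cone}
Let $F\in\K$ and let $g\in C^\infty(\R)$ be nondecreasing. If $w$ is a smooth
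invariant solution of $-\Delta w+g(w)=F$, then $w\in\K$.
\end{lemma}
{\it Proof.}
The functions $p_j:=\partial_jw$ satisfy $-\Delta p_j+g'(w)p_j\leq0$ in $T$. Testing
with $p_j^+$ gives
\[
\sum_{j=1}^2\int_T|\nabla p_j^+|^2\,dx
\leq\int_{\partial T}\sum_{j=1}^2p_j^+\,\partial_{\mathbf n}p_j .
\]
Each side of $T$ has a unit tangent $\mathbf t$ with nonnegative components. Along
that side $\partial_{\mathbf n}w=0$, and so
$(p_1^+,p_2^+)=(\partial_{\mathbf t}w)^+\,\mathbf t$. The boundary integrand thus
equals $(\partial_{\mathbf t}w)^+\,\partial_{\mathbf t}\partial_{\mathbf n}w=0$.
Consequently, $p_1^+$ and $p_2^+$ are constant in $T$. They vanish at $M$, and hence
$p_1,p_2\leq0$ in $T$.

For $P\in\{O,V\}$, we have $-\Delta K_Pw+g'(w)K_Pw=K_PF\leq0$ in $T$. On the two
sides through $P$, the function $K_Pw$ is a multiple of the normal derivative and
vanishes. On the third side,
\[
K_Ow=r_0\,p_2\leq0\ \text{ on }MV,\qquad
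K_Vw=\frac{r_0}{\sqrt3}\,p_1\leq0\ \text{ on }OM .
\]
The maximum principle yields $K_Pw\leq0$ in $T$.
\qed

We next recall the partition used in \cite{FT,Hales}. No point lies in three of the
balls $B(x_i,r_1)$. Otherwise two of the three centers would subtend an angle of at
most $2\pi/3$ at that point, and their distance would be less than
$\sqrt3\,r_1=2r_0$. Call $x_i$ and $x_j$, $i\neq j$, \emph{neighbors} if
$|x_i-x_j|<2r_1$. In that case $|x_i-x_j|=2r_1\cos\theta_{ij}$ with
$0<\theta_{ij}\leq\pi/6$. The truncated Voronoi cell
\[
C_i:=\{x\in B(x_i,r_1)\mid|x-x_i|<|x-x_j|\text{ for all }j\neq i\}
\]
arises from $B(x_i,r_1)$ by cutting off one cap for each neighbor $x_j$. This cap
lies in $B(x_j,r_1)$, so different caps are disjoint. Joining $x_i$ to the endpoints
and the midpoint of each chord divides $C_i$ into \emph{pieces} of two kinds. There
are circular sectors of radius $r_1$ (the whole ball if $x_i$ has no neighbor), and
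there are right triangles with hypotenuse $r_1$ and angle $\theta_{ij}$ at $x_i$.

For $0<\theta\leq\pi/6$, let $T_\theta$ be the right triangle with vertices
\[
O,\qquad V,\qquad M_\theta:=r_1\cos\theta\;e^{\ii(\pi/6-\theta)} .
\]
It shares its hypotenuse with $T=T_{\pi/6}$. We define the \emph{folding map}
$\Psi:\R^2\to\overline{B(0,r_1)}$ as follows.
\begin{itemize}
\item On a triangle of $C_i$ with angle $\theta$ at $x_i$, the map $\Psi$ is the
isometry onto $T_\theta$ that sends $x_i$ to $O$.
\item On a sector of $C_i$, we set $\Psi(x):=|x-x_i|\,e^{\ii\pi/6}$.
\item On $E:=\R^2\setminus\bigcup_iB(x_i,r_1)$, we set $\Psi:=V$.
\end{itemize}
On every hypotenuse the first rule agrees with the second, and at distance $r_1$ from
$x_i$ both give $V$. The four triangles belonging to a pair of neighbors form a
rhombus and are mirror images of each other across their legs. Hence $\Psi$ is
continuous, and therefore Lipschitz. Moreover,
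\begin{equation}
\label{eq:Psi}
|\Psi(x)|=\min\{\dist(x,X),r_1\},\qquad
F_\epsilon\circ\Psi\geq\sum_{i=1}^k\phi_\epsilon(\cdot-x_i).
\end{equation}
Note that $O$ is the only lattice point in the range of $\Psi$.

\begin{proposition}
\label{prop:fold}
For $w\in\K$ and $1\leq i\leq k$, the following assertions hold.
\begin{enumerate}[label=(\alph*)]
\item $-\Delta(w\circ\Psi)\geq(-\Delta w)\circ\Psi$ in $\R^2$.
\item $\mean{w\circ\Psi}{C_i}\leq\mean{w}{\Hex}$.
\item $\mean{w\circ\Psi}{\partial B(x_i,r)}\leq\mean{w}{\partial B(0,r)}$ for
$0<r\leq r_0$.
\end{enumerate}
\end{proposition}
{\it Proof.}
Put $W:=w\circ\Psi$. We first show that, for every piece $\Pi$,
\begin{equation}
\label{eq:piece}
-\Delta W\geq(-\Delta w)\circ\Psi\ \text{ in }\Pi,\qquad
\partial_{\mathbf n}(W|_\Pi)\geq0\ \text{ on }\partial\Pi .
\end{equation}

\noindent$\bullet$ {\it Case 1: $\Pi$ is a triangle.}
The first relation is an equality. The second one says that
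$\partial_{\mathbf n}w\geq0$ on $\partial T_\theta$. On the hypotenuse this
derivative vanishes. Let $T'$ be the mirror image of $T$ in the line $MV$. By
reflection,
\[
\partial_1w\geq0,\qquad\partial_2w\leq0,\qquad K_Vw\geq0\qquad\text{in }T' .
\]
In particular, $K_Ow=-\xi_2\partial_1w+\xi_1\partial_2w\leq0$ in $T'$, and hence in
$T\cup T'$. The set $T\cup T'$ is a triangle with angles $\pi/6$ at $O$ and $2\pi/3$
at $V$, the latter bisected by $MV$. The angles of $T_\theta$ at these vertices are
$\theta\leq\pi/6$ and $\pi/2-\theta\in[\pi/3,\pi/2)$. Thus
$T_\theta\subset T\cup T'$, and the leg $VM_\theta$ lies in $T'$. It follows that
\[
\partial_{\mathbf n}w=-\frac{K_Ow}{|x|}\geq0\ \text{ on }OM_\theta,\qquad
\partial_{\mathbf n}w=\frac{K_Vw}{|x-V|}\geq0\ \text{ on }VM_\theta .
\]

\noindent$\bullet$ {\it Case 2: $\Pi$ is a sector.}
Here $W$ depends only on $r=|x-x_i|$, and it is of class $C^2$ because
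$\nabla w(O)=0$. Its normal derivative vanishes on the radii, and also on the arc
because $\nabla w(V)=0$. The polar form of the Laplacian gives
\[
\Delta W=(\Delta w)\circ\Psi-r^{-2}(K_O^2w)\circ\Psi .
\]
Now $K_Ow$ vanishes on $OV$ and is nonpositive on the clockwise side of $OV$. Hence
$K_O^2w\geq0$ on $OV$, and \eqref{eq:piece} follows.

\smallskip
\noindent{\it Ad (a).}
Let $0\leq\zeta\in C_c^\infty(\R^2)$. Since $W$ is Lipschitz and constant on $E$,
Green's formula and \eqref{eq:piece} give
\[
\int_{\R^2}\nabla W\cdot\nabla\zeta\,dx
=\sum_\Pi\int_\Pi\nabla W\cdot\nabla\zeta\,dx
\geq\int_{\R^2\setminus E}[(-\Delta w)\circ\Psi]\,\zeta\,dx .
\]
On $E$ we have $(-\Delta w)\circ\Psi=-\Delta w(V)\leq0$ by \eqref{eq:extrema}. This
proves (a).

\smallskip
\noindent{\it Ad (b).}
Let $\varphi$ be the periodic solution of $-\Delta\varphi=w-\mean{w}{\Hex}$ with
mean zero. It is invariant by uniqueness, so $\varphi\in\K$ by
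Lemma~\ref{lem:cone}. Applying \eqref{eq:piece} to $\varphi$, we obtain
\[
\int_\Pi\big(W-\mean{w}{\Hex}\big)\,dx\leq-\int_\Pi\Delta(\varphi\circ\Psi)\,dx
=-\int_{\partial\Pi}\partial_{\mathbf n}(\varphi\circ\Psi)\leq0 .
\]
We sum over the pieces of $C_i$.

\smallskip
\noindent{\it Ad (c).}
The function $\sigma\mapsto w(re^{\ii\sigma})$ is nonincreasing on $[0,\pi/6]$, and
its mean there is $\mean{w}{\partial B(0,r)}$. The pieces cut $\partial B(x_i,r)$
into arcs. On each arc the mean of $W$ is either the mean of this function over an
interval $[\pi/6-\theta,\pi/6]$ or its value at $\pi/6$. Neither exceeds the mean
over $[0,\pi/6]$.
\qed

\begin{remark}
For $w=F_\epsilon$, assertion (b) and \eqref{eq:Psi} give $|C_i|\geq A$. The
proposition thus contains Thue's theorem.
\end{remark}

Let $U$ be the periodic Green function, defined by
\[
-\Delta U=2\pi\Big(\sum_{\lambda\in\Lambda}\delta_\lambda-\frac1A\Big),
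\qquad U(V)=0 .
\]
It is invariant, and $U(M)=\beta:=\frac1{12}\ln\frac{27}{16}$ by
Lemma~\ref{lem:beta}. Let $\gamma:=\pi r_0^2/A=\pi/\sqrt{12}<1$, and put
\[
\psi(x):=\ln\frac{r_0}{|x|}-\frac\gamma2\Big(1-\frac{|x|^2}{r_0^2}\Big)
\ \text{ for }|x|<r_0,\qquad\psi(x):=0\ \text{ otherwise}.
\]

\begin{lemma}
\label{lem:U}
The functions $U_\epsilon:=U*\phi_\epsilon$ belong to $\K$ and satisfy
$0\leq U_\epsilon\leq U+C\epsilon^2$. Moreover, $U\geq0$,
\begin{equation}
\label{eq:U-psi}
\psi\leq U\leq\psi+\beta\quad\text{in }\Hex,
\end{equation}
and
\begin{equation}
\label{eq:U-super}
-\Delta(U\circ\Psi)\geq2\pi\Big(\sum_{i=1}^k\delta_{x_i}-\frac1A\Big)
\quad\text{in }\R^2 .
\end{equation}
\end{lemma}
{\it Proof.}
Since $-\Delta U_\epsilon=2\pi(F_\epsilon-1/A)$, Lemma~\ref{lem:cone} gives
$U_\epsilon\in\K$. We have $U_\epsilon\to U$ locally uniformly off $\Lambda$, so $U$
satisfies \eqref{eq:extrema}. Hence $U\geq0$, $U_\epsilon\geq0$, and
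\eqref{eq:U-psi} holds outside $B(0,r_0)$. It then holds inside as well, because
$U-\psi$ is harmonic there. The upper bound for $U_\epsilon$ follows from the
superharmonicity of $U-\pi|x|^2/(2A)$. Finally, we apply
Proposition~\ref{prop:fold}(a) to $U_\epsilon$, use \eqref{eq:Psi}, and let
$\epsilon\to0$. Dominated convergence gives \eqref{eq:U-super}.
\qed

\section{State equation}
\label{sec:state}

We use Kato's inequality in the following form \cite[Chap.~6]{Ponce}: if
$w,f\in L^1_{\rm loc}$ and $\Delta w\geq f$, then
$\Delta w^+\geq\mathbf 1_{\{w>0\}}f$.

\begin{lemma}
\label{lem:lattice}
For $0<b\leq4\pi$, equation \eqref{eq:lattice} has exactly one periodic solution
$h_b$ with $h_b,e^{h_b}\in L^1_{\rm loc}(\R^2)$. It is nondecreasing in $b$, and on
$\R^2\setminus\Lambda$ it is a locally uniform limit of functions in $\K$.
Furthermore,
\begin{gather}
\label{eq:h-bounds}
\int_\Hex(e^{h_b}-1)\,dx=b,\qquad
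0\leq h_b\leq\frac b{2\pi}U+\ln\Big(1+\frac bA\Big),\\
\label{eq:h-osc}
h_b(M)-h_b(V)\leq\frac{b\beta}{2\pi}.
\end{gather}
If $b<4\pi$, then $Y:=h_b\circ\Psi$ satisfies
\begin{equation}
\label{eq:super}
Y\geq0,\qquad e^Y\in L^1_{\rm loc}(\R^2),\qquad
-\Delta Y+(e^Y-1)\geq b\sum_{i=1}^k\delta_{x_i}.
\end{equation}
\end{lemma}
{\it Proof.}
Let $h$ and $h'$ be periodic solutions with masses $b\leq b'$. Kato's inequality
gives $\Delta(h-h')^+\geq(e^h-e^{h'})^+$. Integration over the torus $\R^2/\Lambda$
yields $h\leq h'$. This proves uniqueness and monotonicity. Integrating the equation
itself gives the identity in \eqref{eq:h-bounds}.

Let $b<4\pi$. On the torus, the equation $-\Delta h+e^h-1=bF_\epsilon$ has the
subsolution $0$ and the supersolution $\frac b{2\pi}U_\epsilon+\ln(1+b/A)$. It
therefore has a smooth solution $h^\epsilon$ between them. This solution is unique,
hence invariant, and $h^\epsilon\in\K$ by Lemma~\ref{lem:cone}. From
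\[
-\Delta\Big(\frac b{2\pi}U_\epsilon-h^\epsilon\Big)=e^{h^\epsilon}-1-\frac bA\in\K
\]
and the same lemma, we get $\frac b{2\pi}U_\epsilon-h^\epsilon\in\K$. By
\eqref{eq:extrema},
\[
h^\epsilon(M)-h^\epsilon(V)\leq\frac b{2\pi}\big(U_\epsilon(M)-U_\epsilon(V)\big).
\]
Proposition~\ref{prop:fold}(a) and \eqref{eq:Psi} give
\[
-\Delta(h^\epsilon\circ\Psi)+(e^{h^\epsilon\circ\Psi}-1)
\geq b\sum_{i=1}^k\phi_\epsilon(\cdot-x_i).
\]
By interior estimates, a subsequence of $h^\epsilon$ converges locally uniformly off
$\Lambda$. Lemma~\ref{lem:U} gives $e^{h^\epsilon}\leq Ce^{bU/(2\pi)}$. Since
$b<4\pi$, this majorant and its composition with $\Psi$ are locally integrable. All
assertions now follow by dominated convergence.

As $b\uparrow4\pi$, the functions $h_b$ increase. By \eqref{eq:h-bounds} and
monotone convergence, $h_b$ and $e^{h_b}$ converge in $L^1_{\rm loc}$, so the limit
solves \eqref{eq:lattice} with $b=4\pi$. Interior estimates make the convergence
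locally uniform off $\Lambda$, and the remaining properties pass to the limit.
\qed

We now fix $b\in(0,4\pi]$ and denote by $\hat y$ the solution of \eqref{eq:state}
with $f_0=0$ and all masses equal to $b$. Solutions of \eqref{eq:state} increase with
the right-hand side \cite[Cor.~4.B.2]{BMP}. The function $\hat y+z_0$ is the solution
for the right-hand side
$f_0^++b\sum_i\delta_{x_i}+e^{\hat y}(e^{z_0}-1)$. Together with the $L^1$-estimate
in \cite[Lem.~4.1]{Nhu}, this gives
\begin{equation}
\label{eq:reduce}
S(\bm\eta)-z_0\leq\hat y\ \text{ if }\bm\eta_{\max}\leq b,\qquad
\hat y\geq0,\qquad\int_\Omega(e^{\hat y}-1)\,dx\leq kb .
\end{equation}
Moreover, $\hat y$ lies below the Green potential of $b\sum_i\delta_{x_i}$. It is
thus smooth in $\Omega\setminus X$ and tends to zero at $\Gamma$.

\begin{proposition}
\label{prop:compare}
Every function $Y$ satisfying \eqref{eq:super} obeys $\hat y\leq Y$ a.e.\ in
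$\Omega$. For all $b\in(0,4\pi]$,
\begin{equation}
\label{eq:pointwise}
\hat y\leq h_b\circ\Psi\quad\text{in }\Omega\setminus X .
\end{equation}
\end{proposition}
{\it Proof.}
We have $\Delta(\hat y-Y)\geq e^{\hat y}-e^Y$ in $\Omega$. By Kato's inequality,
$(\hat y-Y)^+$ is subharmonic. It is bounded by $\hat y$, which tends to zero at
$\Gamma$, and so it vanishes. With Lemma~\ref{lem:lattice}, this proves
\eqref{eq:pointwise} for $b<4\pi$, both sides being continuous off $X$. For
$b=4\pi$ we let $b\uparrow4\pi$, using $h_b\leq h_{4\pi}$ and the continuity of
$S:(-\infty,4\pi]^k\to W^{1,1}_0(\Omega)$ \cite[Lem.~4.1]{Nhu}.
\qed

\section{Proofs of main results}
\label{sec:proofs}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:control}}

{\it Proof of Theorem~\ref{thm:main}.}
Let $\varsigma\in C_c^\infty(0,1)$ be a probability density and set
\[
\Phi_l(t):=\int_0^1\min\{\Phi(t-\sigma/l),l\}\,\varsigma(\sigma)\,d\sigma,
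\qquad l\geq1 .
\]
These functions are smooth, bounded, Lipschitz, and nondecreasing, and
$\Phi_l\uparrow\Phi$.

\smallskip
\noindent{\it Step 1: The inequalities.}
Let $w_j\in\K$ converge to $h_b$ locally uniformly off $\Lambda$. We apply
Proposition~\ref{prop:fold}(b) and (c) to $\Phi_l(w_j)\in\K$, and let first
$j\to\infty$ and then $l\to\infty$. With $Y=h_b\circ\Psi$, this gives
\[
\mean{\Phi(Y)}{C_i}\leq\mean{\Phi(h_b)}{\Hex},\qquad
\mean{\Phi(Y)}{\partial B(x_i,r)}\leq\mean{\Phi(h_b)}{\partial B(0,r)}
\]
for $0<r\leq r_0$. On $E$ we have $\Phi(Y)=\Phi(h_b(V))\leq\mean{\Phi(h_b)}{\Hex}$
by \eqref{eq:extrema}. Up to a null set, $\Omega'$ is the disjoint union of the cells
$C_i$ and of $\Omega\cap E$. Since $S(\bm\eta)-z_0\leq Y$ by \eqref{eq:reduce} and
\eqref{eq:pointwise}, summation yields \eqref{eq:global}. Integration in $r$ yields
\eqref{eq:local}.

\smallskip
\noindent{\it Step 2: Sharpness.}
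For the data \eqref{eq:patch}, the function $h_b$ itself satisfies \eqref{eq:super}.
Hence $u_n:=h_b-y_n$ obeys $0\leq u_n\leq h_b$ in $\Omega_n$. As $y_n\geq0$,
\[
\Delta u_n=e^{h_b}-e^{y_n}\geq u_n\quad\text{in }B(0,n-r_1).
\]
For large $n$, choose $0\leq\zeta\in C_c^\infty(B(0,n-r_1))$ with $\zeta=1$ on
$B(0,n-2r_1)$ and $|\Delta\zeta|\leq C$, where $C$ is independent of $n$. Then
$\int u_n\zeta\,dx\leq\int u_n\Delta\zeta\,dx$. The annulus
$\Omega_n\setminus B(0,n-2r_1)$ meets $O(n)$ lattice cells, and thus
\[
\int_{\Omega_n}u_n\,dx\leq(1+C)\int_{\Omega_n\setminus B(0,n-2r_1)}h_b\,dx=O(n).
\]
Since $\Phi_l$ is Lipschitz and $\Phi_l(h_b)$ is bounded and periodic,
\[
\liminf_{n\to\infty}\mean{\Phi(y_n)}{\Omega_n}
\geq\lim_{n\to\infty}\mean{\Phi_l(h_b)}{\Omega_n}=\mean{\Phi_l(h_b)}{\Hex}.
\]
Letting $l\to\infty$ and using \eqref{eq:global}, we obtain the first limit in
\eqref{eq:sharp}. The mean value inequality for the subharmonic function $u_n$, on
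balls of radius $n/2$, gives $u_n=O(1/n)$ on $B(0,r_0)$. The second limit follows in
the same way from \eqref{eq:local}.
\qed

\medskip
\noindent{\it Proof of Corollary~\ref{cor:control}.}
Here $z_0=0$ and $\Omega'=\Omega$. The function $\Phi(t):=L^2-[(L-t^+)^+]^2$ is
continuous, nonnegative, and nondecreasing. For every feasible $\bm\eta$ we have
$(S(\bm\eta)-y_d)^2\geq L^2-\Phi(S(\bm\eta))$. Thus \eqref{eq:global} with $b=4\pi$
gives the lower bound.

For the upper bound, take all masses equal to $4\pi$. The control cost per unit area
tends to $4\pi\kappa/A$. Since $y_n\geq0$,
\[
(y_n-L)^2=L^2-\Phi(y_n)+[(y_n-L)^+]^2\leq L^2-\Phi(y_n)+e^{y_n-L}.
\]
It remains to apply \eqref{eq:sharp} to $\Phi$ and to the exponential function, and to
note that $\mean{e^{h_{4\pi}}}{\Hex}=1+4\pi/A$.
\qed

\subsection{Proof of Theorem~\ref{thm:Lp}}

{\it Proof.}
The inequality $C_*\geq I$ follows from \eqref{eq:sharp} with
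$\Phi(t)=e^{(1+\tau)t}$ and from $k_nA/|\Omega_n|\to1$. For the upper bound, it
suffices by \eqref{eq:reduce} to consider $\hat y$. Put
\[
Q(t):=\frac{e^{(1+\tau)t}-1}{e^t-1}
=(1+\tau)\int_0^1(1-\sigma+\sigma e^t)^\tau\,d\sigma .
\]
The integral shows that $Q$ increases and that $e^{-\tau t}Q(t)$ decreases. Let
$\ell:=h_b(M)\geq0$ and $\Phi(t):=(e^t-1)(Q(t)-Q(\ell))^+$. This function is
continuous and nondecreasing, and it vanishes for $t\leq\ell$.

By \eqref{eq:pointwise}, \eqref{eq:Psi}, and \eqref{eq:extrema}, we have
$\hat y\leq\ell$ on the circles $\partial B(x_i,r_0)$. Outside the balls
$B(x_i,r_0)$, the function $\hat y$ is subharmonic, and it vanishes on $\Gamma$.
Hence $\hat y\leq\ell$ and $\Phi(\hat y)=0$ there. Using \eqref{eq:reduce},
\eqref{eq:local}, and the identity in \eqref{eq:h-bounds}, we find
\begin{align*}
\int_\Omega(e^{(1+\tau)\hat y}-1)\,dx
&\leq Q(\ell)\int_\Omega(e^{\hat y}-1)\,dx
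 +\sum_{i=1}^k\int_{B(x_i,r_0)}\Phi(\hat y)\,dx\\
&\leq k\Big[Q(\ell)\,b+\int_\Hex\Phi(h_b)\,dx\Big]\\
&=k\int_\Hex(e^{h_b}-1)\,Q(\max\{h_b,\ell\})\,dx .
\end{align*}
Since $h_b\geq h_b(V)$, estimate \eqref{eq:h-osc} gives
$Q(\max\{h_b,\ell\})\leq e^{\tau b\beta/(2\pi)}Q(h_b)$. This proves
\eqref{eq:Cstar}, because $\tau b<4\pi$ and $e^{2\beta}=(27/16)^{1/6}<1.1$.

The left inequality in \eqref{eq:I} is Jensen's inequality, as
$\mean{e^{h_b}}{\Hex}=1+b/A$. For the right one, let $\vartheta:=(1+\tau)b/(4\pi)<1$.
By \eqref{eq:U-psi},
\[
\int_\Hex e^{2\vartheta U}\,dx
\leq e^{2\beta}\int_\Hex\max\Big\{1,\frac{r_0}{|x|}\Big\}^{2\vartheta}dx
\leq\frac{e^{2\beta}A}{1-\vartheta}.
\]
We combine this with the upper bound in \eqref{eq:h-bounds}.
\qed

\subsection{Proof of Theorem~\ref{thm:Poisson}}

{\it Proof.}
By scaling we may assume $r_0=1$, so that $\gamma=\pi/A$. Put
$u:=2\pi y/\bm\omega_{\max}$ and $a_i:=\omega_i/\bm\omega_{\max}\in(0,1]$. The
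integrand in \eqref{eq:BM} is $e^{2su}$, and $4\pi/\alpha=1/(1-s)$. Define $\varrho$
by $\pi\varrho^2=|\Omega|$, and set
\[
t_0:=\frac\mu2\ln\frac N\mu,\qquad
v(r):=\int_r^\varrho\min\{\gamma t^2,m\}\,\frac{dt}{t}\quad(0\leq r\leq\varrho).
\]
Then $v(r)=t_0+\frac12(\mu-\gamma r^2)$ if $\gamma r^2\leq\mu$, and
$v(r)=\mu\ln(\varrho/r)$ otherwise. Direct integration gives
\begin{equation}
\label{eq:v}
\E(m)=\int_{B(0,\varrho)}e^{2sv(|x|)}\,dx,\qquad
e^{2sv(0)}=\Big(\frac{eN}{\mu}\Big)^{s\mu}.
\end{equation}

\noindent{\it Step 1: Removing the singularities.}
Let $B_i:=B(x_i,1)$ and $\tilde u:=u-\sum_ia_i\psi(\cdot-x_i)$. In $B_i$ we have
$u=a_i\ln(1/r)+u_i$, where $r=|x-x_i|$, the function $u_i$ is harmonic, and
$u_i\leq\tilde u$. The circular means of the subharmonic function $e^{2su_i}$
increase with $r$. The weight $r^{-2s}\geq r^{-2sa_i}$ decreases and has mean
$1/(1-s)$ on $B_i$. We apply Chebyshev's integral inequality on each $B_i$. Since
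$u=\tilde u$ elsewhere, this yields
\begin{equation}
\label{eq:cheb}
\int_\Omega e^{2su}\,dx\leq\frac1{1-s}\int_\Omega e^{2s\tilde u}\,dx .
\end{equation}

We have $-\Delta\psi(\cdot-x_i)=2\pi\delta_{x_i}-\nu_i$, where $\nu_i$ is $2\gamma$
times area on $B_i$ plus $1-\gamma$ times arc length on $\partial B_i$. This is a
positive measure of mass $2\pi$. Thus $\tilde u\in H^1_0(\Omega)\cap
C(\overline\Omega)$ is nonnegative and solves $-\Delta\tilde u=\sum_ia_i\nu_i$ in
$\Omega$. By Lemma~\ref{lem:U} and \eqref{eq:Psi}, the Lipschitz function
$\tilde U:=(U-\psi)\circ\Psi$ satisfies
\begin{equation}
\label{eq:Utilde}
-\Delta\tilde U\geq\sum_{i=1}^k\nu_i-\frac{2\pi}A,\qquad\tilde U\geq0,\qquad
\tilde U\leq\beta\ \text{ on }\bigcup_{i=1}^k\overline{B_i}.
\end{equation}

\noindent{\it Step 2: The distribution function of $\tilde u$.}
For a bounded open set $D$ and $0\leq w\in H^1_0(D)$, let $d_w(t):=|\{w>t\}|$. We
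use Talenti's consequence of the isoperimetric inequality \cite{Talenti}:
\begin{equation}
\label{eq:Talenti}
4\pi d_w(t)\leq\big(-d_w'(t)\big)\Big(-\frac d{dt}\int_{\{w>t\}}|\nabla w|^2\,dx\Big)
\quad\text{for a.e. }t>0 .
\end{equation}
For $w=\tilde u$, testing the equation with truncations shows that the last factor
is at most $2\pi m$. Hence
\begin{equation}
\label{eq:low}
d_{\tilde u}(t)\leq|\Omega|\,e^{-2t/m}\quad\text{for }t\geq0 .
\end{equation}
In particular, the open set $D:=\{\tilde u>t_0\}$ has area at most $\mu A$. Let
$\chi\in H^1_0(D)$ solve $-\Delta\chi=2\pi/A$. For $w=\chi$, the last factor in
\eqref{eq:Talenti} equals $2\pi d_\chi(t)/A$, and so
\begin{equation}
\label{eq:torsion}
d_\chi(t)\leq A\,(\mu-2t)^+\quad\text{for }t\geq0 .
\end{equation}

The function $w:=\tilde u-t_0-\chi\in H^1_0(D)$ is continuous in $D$ and solves
$-\Delta w=\sum_ia_i\nu_i-2\pi/A$. By \eqref{eq:Utilde} and the weak maximum
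principle, $w\leq\tilde U$. Therefore $(w-\beta)^+$ vanishes on the supports of the
measures $\nu_i$. Testing the equation with this function gives $w\leq\beta$ in all
of $D$.

Note that $\mu=m$ whenever $t_0>0$. From \eqref{eq:low} and \eqref{eq:torsion} we
now obtain
\[
d_{\tilde u}(t+\beta)\leq
\begin{cases}
|\Omega|\,e^{-2t/\mu}&\text{if }0\leq t<t_0,\\
A\,\big(\mu-2(t-t_0)\big)^+&\text{if }t\geq t_0 .
\end{cases}
\]
The right-hand side is the distribution function of $v(|x|)$ on $B(0,\varrho)$. Thus
$\int_\Omega e^{2s\tilde u}\,dx\leq e^{2s\beta}\E(m)$ by \eqref{eq:v}. Together with
\eqref{eq:cheb} and $m\leq k$, this proves (a).

\smallskip
\noindent{\it Step 3: The example.}
Let $\Omega=B(0,\varrho)$ with $\varrho\geq1$, and define $v$ and $\mu$ with $m=k$.
Let $X$ consist of $k$ points of $\Lambda\cap\{|x|\leq\varrho-1\}$ nearest to the
origin, or of all points of this set if it has fewer than $k$. Take equal masses.
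Then (A) holds and $0\in X$. In this step, $C$ denotes absolute constants.

Let $Z(t):=\#\{\lambda\in\Lambda\mid|\lambda|\leq t\}$. By the divergence theorem,
the circular means of $u$ are
\[
\bar u(r):=\mean{u}{\partial B(0,r)}=\int_r^\varrho Z_X(t)\,\frac{dt}t,\qquad
Z_X(t):=\min\big\{Z(\min\{t,\varrho-1\}),k\big\}.
\]
Therefore $\bar u(r)-v(r)=\int_r^\varrho f(t)\,dt$ with
$f(t):=(Z_X(t)-\min\{\gamma t^2,k\})/t$. Put $r_*:=\sqrt{k/\gamma}$. By
\eqref{eq:count}, we have $|f|\leq C$ on $[1,\varrho]$, and
\[
f(t)=
\begin{cases}
(Z(t)-\gamma t^2)/t&\text{if }t<\min\{r_*-r_1,\varrho-1\},\\
0&\text{if }r_*+r_1<t<\varrho-1 .
\end{cases}
\]
The remaining values of $t$ form a set of length at most $2r_1+1$. By
\eqref{eq:count-int}, it follows that $\bar u\geq v-C$ on $[1,\varrho]$. On $(0,1)$
we have $Z_X=1$, and $v(0)\leq v(1)+\gamma/2$. Hence
\[
\bar u(r)\geq v(0)+\ln\frac1r-C\geq v(r)-C\quad\text{for }0<r<1 .
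\]
Jensen's inequality on each circle now gives
\[
\int_\Omega e^{2su}\,dx\geq e^{-2C}\max\Big\{\E(k),\ \frac{\pi}{1-s}\,e^{2sv(0)}\Big\}.
\]
If $s\leq3/4$, the first term proves (b). If $s>3/4$, the second term does, because
then $\E(k)\leq2Ae^{2sv(0)}$. Indeed, for $\mu\geq2$ this follows from
\eqref{eq:E-simple} and \eqref{eq:v}. For $\mu<2\leq k$ we have $|\Omega|=\mu A<2A$,
and it follows from \eqref{eq:v} alone.
\qed

\section{Conclusions}

Under the separation hypothesis of \cite{Nhu}, the best a priori bounds for the state
equation, per unit area and near each source, are those of the hexagonal lattice.
This holds for all masses up to and including $4\pi$. The best $L^{1+\tau}$-bound per
source is determined within a factor $1.1$, and the best Brezis--Merle bound for
$k\geq2$ sources within an absolute factor. We have not decided whether $C_*=I$ in
Theorem~\ref{thm:Lp}. Nor do we obtain sharp bounds for the unequal radii allowed in
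\cite{NSSD}.

\appendix
\section{Two properties of the periodic Green function}

\begin{lemma}
\label{lem:beta}
There holds $U(M)=\frac1{12}\ln\frac{27}{16}$.
\end{lemma}
{\it Proof.}
Let $U_0:=U-\mean{U}{\Hex}$ and $a\in\{2,\ii\sqrt3\}$, so that
$a\Lambda\subset\Lambda$. We have the classical distribution relation
\[
U_0(ax)=\sum_{\lambda\in a^{-1}\Lambda/\Lambda}U_0(x-\lambda),
\]
because both sides are periodic, have mean zero, and have the same Laplacian. As
$x\to0$, the difference $U_0(ax)-U_0(x)$ tends to $-\ln|a|$. The nonzero classes in
the sum are three edge midpoints of $\Hex$ if $a=2$, and $\pm V$ if $a=\ii\sqrt3$.
By invariance, $3U_0(M)=-\ln2$ and $2U_0(V)=-\ln\sqrt3$. Hence
$U(M)=U_0(M)-U_0(V)=\frac14\ln3-\frac13\ln2$.
\qed

\begin{lemma}
Let $r_0=1$ and $Z(t)=\#\{\lambda\in\Lambda\mid|\lambda|\leq t\}$. Then
\begin{equation}
\label{eq:count}
\gamma\,[(t-r_1)^+]^2\leq Z(t)\leq\gamma\,(t+r_1)^2\quad\text{for }t\geq0,
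\end{equation}
and there is an absolute constant $C$ such that
\begin{equation}
\label{eq:count-int}
\Big|\int_{t_1}^{t_2}\big(Z(t)-\gamma t^2\big)\frac{dt}t\Big|\leq C
\quad\text{for }1\leq t_1\leq t_2 .
\end{equation}
\end{lemma}
{\it Proof.}
The cells $\lambda+\Hex$ with $|\lambda|\leq t$ cover $\{|x|\leq t-r_1\}$ and lie in
$\{|x|\leq t+r_1\}$. Comparing areas gives \eqref{eq:count}. The circular mean
$\bar U(t):=\mean{U}{\partial B(0,t)}\geq0$ is locally absolutely continuous and
satisfies $t\bar U'(t)=\gamma t^2-Z(t)$ a.e. By \eqref{eq:count}, it is Lipschitz on
$[1,\infty)$. The annulus $\{t<|x|<t+1\}$ meets $O(t)$ cells, so the integral of
$\bar U$ over $(t,t+1)$ is bounded for $t\geq1$. Hence $\bar U$ is bounded on
$[1,\infty)$. The integral in \eqref{eq:count-int} equals $\bar U(t_1)-\bar U(t_2)$.
\qed

\end{document}
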